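# COMPOSITIONS THAT NEARLY PRESERVE PERFECTION

Claude

*Autonomous unpublished manuscript*

## Table of Contents

Abstract · Introduction · Background · Examples · Compositions · Colorings · Conclusion · References

## Abstract

Carducci asked whether the 3-join of two perfect graphs can always be applied so that the result is perfect. It cannot, and this paper measures the failure.

For $i\ge3$, the clique relaxation of the weighted stable set problem on an $i$-join of two perfect graphs is accurate to within a factor $4i/(3i+1)<4/3$. For every odd $i\ge 3$ there are two perfect graphs which attain this factor however they are joined. A 3-join of two perfect graphs can be colored with $\omega+\lceil\frac25\lfloor\omega/2\rfloor\rceil$ colors, where $\omega$ is its clique number. This bound is attained for every $\omega\ge2$.

## Introduction

Let $G$ be a graph with vertex weights $c\ge0$, and write $x(K)=\sum_{v\in K}x_v$. A heaviest stable set of $G$ solves

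$$\text{(IP)}\qquad \max\ cx\quad\text{subject to}\quad x(K)\le1\ \text{ for every clique }K,\quad x\ge0,\quad x\text{ integer}.$$

Dropping integrality gives

$$\text{(LP)}\qquad \max\ cx\quad\text{subject to}\quad x(K)\le1\ \text{ for every clique }K,\quad x\ge0.$$

**Definition** (Gerke and McDiarmid [6]): The *imperfection ratio* $\operatorname{imp}(G)$ is the largest ratio of the value of LP to the value of IP, over all nonzero $c\ge0$.

The ratio is 1 exactly when $G$ is perfect. We study its behavior under the following composition. Let $N=\{1,\dots,i\}$.

**Definition:** A *marked graph* is a graph with a distinguished clique $\{v_h:h\in N\}$ of *markers*, such that every other vertex is adjacent to at most one marker. Let $G_1,G_2$ be marked graphs, and let $A_h$ and $B_h$ be the sets of non-marker neighbors of their $h$-th markers. These sets may be empty. The *$i$-join* $G_1*G_2$ is formed by deleting all markers and adding all edges between $A_h$ and $B_h$, for each $h$.

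The 1-join preserves perfection (Bixby [1]), and so does the 2-join (Cornuéjols and Cunningham [5]). Carducci [3] carried the $i$-join over to hypergraphs in a study of balancedness. There the order in which the markers are matched plays a role, and she asked whether a 3-join of perfect graphs can always be arranged to be perfect. We answer this question and determine how imperfect the best arrangement can be.

**Theorem 1:** Let $i\ge3$.

(a) Every $i$-join $G$ of two perfect graphs satisfies
$$\operatorname{imp}(G)\le\frac{4i}{3i+1}.$$

(b) Let $m$ be the largest odd integer not exceeding $i$. There is a perfect marked graph $F_i$ such that every way of forming an $i$-join of two copies of $F_i$ gives imperfection ratio at least $4m/(3m+1)$.

So the worst ratios for $i=3,5,7,\dots$ are exactly $\frac65,\frac54,\frac{14}{11},\dots$, and the supremum over all $i$ is exactly $\frac43$.

For the 3-join we also find the worst chromatic number $\chi$ for each clique number $\omega$. Put
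$$\varphi(w)=w+\left\lceil\tfrac25\left\lfloor\tfrac w2\right\rfloor\right\rceil .$$

**Theorem 2:** Every 3-join $G$ of two perfect graphs satisfies $\chi(G)\le\varphi(\omega(G))$. For every $w\ge2$, some such $G$ has $\omega(G)=w$ and $\chi(G)=\varphi(w)$.

The best bounds we can draw from earlier work are as follows. Coloring the two sides separately gives $\chi\le2\omega$. If $p$ induced perfect subgraphs cover each vertex at least $q$ times, then $\operatorname{imp}(G)\le p/q$ [6]. Deleting one of $A_h,B_h$ for each of $i-2$ indices leaves a 2-join, and using all these subgraphs gives $\operatorname{imp}(G)\le2i/(i+2)$. This agrees with Theorem 1(a) when $i=3$. It is weaker for every $i\ge4$, and it tends to 2.

## Background

Write $1_S$ for the incidence vector of a set $S$. Write $S+h$ and $S-h$ for the result of adding or removing one element. The empty set counts as a clique. Let $s(c)$ denote the largest $c$-weight of a stable set.

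**Theorem 3** (Chvátal [4], Fulkerson, Lovász [9]): A graph is perfect if and only if every feasible solution of LP is a convex combination of incidence vectors of stable sets.

By duality, for a perfect graph and $c\ge0$ there are weights $y_K\ge0$ on the cliques with
$$\sum_K y_K1_K=c,\qquad\sum_Ky_K=s(c).\tag{1}$$
Equality in the first equation is obtained by shrinking cliques. Perfection is preserved by gluing two graphs along a clique, and by replacing a vertex with a clique of copies [9].

**Theorem 4** (Newton; see [8]): The elementary symmetric polynomials $e_k$ in $n$ nonnegative numbers satisfy
$$e_{k-1}e_{k+1}\le\frac{k(n-k)}{(k+1)(n-k+1)}\,e_k^2\qquad(1\le k\le n-1).$$

Three ideas below have precedents.

- Trotignon and Vušković [11] proved an inequality for stable sets on one side of an odd 2-join. It is the two-marker case of the submodularity in Lemma 1.
- The induction in Lemma 2 is modeled on the double greedy analysis of Buchbinder, Feldman, Naor and Schwartz [2], and on its comparison with a linear program for MAX SAT in [10].
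- Our example is a graph version of the familiar MAX SAT instance with all clauses $y_h\vee y_k$ and $\bar y_h\vee\bar y_k$. The limit $4/3$ is the integrality gap for MAX SAT found by Goemans and Williamson [7].

We do not use Theorem 4 of [3], which needs further hypotheses. The balanced hypergraphs with edges $\{va,vb,vab\}$ and $\{v'c,v'd\}$ have a 1-join at $v,v'$ that contains the unbalanced triangle with edges $ca$, $abd$, $bc$.

## Examples

To build $F_i$, start with a clique $v_1,\dots,v_i$. For each pair $\{h,k\}\subseteq N$, add a path $v_h,u_{hk},u_{kh},v_k$ with two new vertices. This glues 4-cycles to a complete graph along edges, so $F_i$ is perfect.

For $i\ge3$, the vertices $v_h$ form the only clique of size $i$, and every permutation of them extends to an automorphism. Hence all $i$-joins of two copies of $F_i$ are isomorphic. Call this graph $W_i$. It is triangle-free and has $2i(i-1)$ vertices. Each of its two sides induces a matching with one edge for each pair $\{h,k\}$.

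**Proof of Theorem 1(b):** Let $I$ be stable in $W_i$, and let $S=\{h:I\cap A_h\ne\emptyset\}$. On the first side, $I$ can meet the edge $\{h,k\}$ only if this pair meets $S$. On the second side, it can do so only if the pair meets $N\setminus S$. Thus
$$|I|\le\binom i2+|S|(i-|S|).$$
For any $S$, choosing a suitable end of each such edge attains this bound. So the stability number is $\binom i2+\lfloor i^2/4\rfloor$.

With unit weights, $x\equiv\frac12$ is feasible for LP and has value $i(i-1)$. The ratio of these two numbers is $4i/(3i+1)$ for odd $i$ and $4(i-1)/(3i-2)$ for even $i$. ∎

In particular, $W_3$ is a triangle-free graph with 12 vertices and stability number 5. It is not perfect, which answers Carducci's question.

**Proposition 1:** For every $w\ge2$, some 3-join of two perfect graphs has $\omega=w$ and $\chi\ge\varphi(w)$.

**Proof:** Replacing vertices of $W_3$ by nonempty cliques gives a 3-join of perfect graphs, still with stability number 5.

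If $w=2a$, use cliques of size $a$. Then $\omega=w$ and $\chi\ge\lceil12a/5\rceil=\varphi(w)$.

If $w=2a+1$, use size $a+1$ on one stable set of five vertices and size $a$ elsewhere. Then $\omega=w$ and $\chi\ge\lceil(12a+5)/5\rceil=\varphi(w)$. ∎

One might expect the factor $4/3$ to govern the chromatic number for all $i$. In fact the trivial factor 2 cannot be improved when $i$ is unrestricted.

**Proposition 2:** If $w\ge2$ is even and $i>2\binom{2w-1}{w-1}$, then some $i$-join of two perfect graphs has $\omega=w$ and $\chi=2w$.

**Proof:** Replace each vertex of $W_i$ by a clique of size $w/2$, and suppose $2w-1$ colors suffice. For each $h$, one of $A_h,B_h$ uses at most $w-1$ colors. By the pigeonhole principle, two of these sets lie on the same side and take their colors from a common set of $w-1$ colors. Their union contains a clique of size $w$, a contradiction. ∎

## Compositions

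We first study one side of a join. Fix a perfect marked graph. Let $U$ be its set of non-markers, let $A_h$ be the set of neighbors of $v_h$ in $U$, and let $c\ge0$ be weights on $U$.

**Definition:** A stable set in $U$ has *type* $S\subseteq N$ if it misses $A_h$ for every $h\notin S$. Let $g(S)$ be the largest weight of a stable set of type $S$. For $t\in[0,1]^N$, let $L(t)$ be the maximum of $cx$ over all $x\ge0$ on $U$ such that

(i) $x(K)\le1$ for every clique $K\subseteq U$,

(ii) $x(K)\le t_h$ for every $h$ and every clique $K\subseteq A_h$.

A set of type $S$ also has every type containing $S$. Both $g$ and $L$ are nondecreasing, and $L(1_S)=g(S)$ by Theorem 3. By duality, $L$ is continuous and piecewise linear, and
$$L(t)=\min\Big\{s(c^0)+\sum_ht_h\,s(c^h)\Big\}.\tag{2}$$
The minimum is over all ways of writing $c=c^0+\sum_hc^h$ with nonnegative vectors, where $c^h$ is supported on $A_h$.

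To check (2), note that Theorem 3 gives $c^0x\le s(c^0)$ and $c^hx\le t_hs(c^h)$ for feasible $x$. Conversely, take an optimal dual solution and shrink its cliques until it covers $c$ exactly. Grouping the cliques by the kind of constraint they come from gives a decomposition of cost at most $L(t)$.

The next lemma bounds the slopes of $L$ by values of $g$. Write $t[h\to r]$ for $t$ with its $h$-th coordinate changed to $r$.

**Lemma 1:**

(a) If $t$ vanishes outside $Y$ and $h\in Y$, then
$$L(t)\le L(t[h\to1])-(1-t_h)\big(g(Y)-g(Y-h)\big).$$

(b) The function $g$ is submodular: $g(X+h)-g(X)\ge g(Y)-g(Y-h)$ whenever $X\subseteq Y$ and $h\in Y\setminus X$.

(c) If $t$ equals 1 on $X$ and $h\notin X$, then
$$L(t)\le L(t[h\to0])+t_h\big(g(X+h)-g(X)\big).$$

**Proof:** (a) Deleting $A_k+v_k$ for $k\notin Y$, we may assume $Y=N$. Since $L$ is continuous and piecewise linear, it suffices to show, for every $t$ with $t_h<1$ and all small $\delta>0$, that
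$$L(t[h\to t_h+\delta])\ge L(t)+\delta\big(g(N)-g(N-h)\big).$$

Let $x$ attain $L(t)$, and let $I\subseteq U$ be a stable set of weight $g(N)$. Put $\eta=1/(i+1)$, and define $z$ on the whole marked graph by
$$z=\eta x+(1-\eta)1_I\ \text{ on }U,\qquad z(v_k)=\eta(1-t_k).$$
Every clique lies in $U$, or consists of markers, or has the form $K+v_k$ with $K\subseteq A_k$. In each case its $z$-weight is at most 1. By Theorem 3, $z$ is a convex combination of stable sets.

Since $z(v_h)>0$, some set with positive coefficient in this combination contains $v_h$. Write it as $J+v_h$. Then $J\subseteq U\setminus A_h$, every vertex of $J$ has positive $z$-weight, and $J+v_h$ meets every clique of $z$-weight 1.

We claim that $x'=x+\delta(1_I-1_J)$ is feasible for $t[h\to t_h+\delta]$ when $\delta$ is small.

- A vertex of $J$ at which $x$ vanishes lies in $I$. So $x'\ge0$.
- The constraints (ii) for $h$ hold, since no clique gains more than $\delta$.
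- Any other constraint can fail only if it is tight at $x$ and its clique $K$ meets $I$. For a constraint (i), this gives $z(K)=1$. For a constraint (ii) with index $k\ne h$, it gives $z(K+v_k)=1$. In both cases $J$ meets $K$, so $x'(K)=x(K)$.

Finally, $J$ has type $N-h$, so $cx'\ge L(t)+\delta(g(N)-g(N-h))$.

(b) Take $t=1_X$ in (a).

(c) Put $p=g(X+h)-g(X)$ and $Z=U\setminus\bigcup_{k\notin X}A_k$. In the perfect graph induced by $Z\cup A_h\cup\{v_h\}$, give $v_h$ weight $p$. A heaviest stable set then has weight $g(X)+p$.

Take a cover (1) of this weighted graph. The cliques through $v_h$ have total weight $p$, and the others have total weight $g(X)$. Let $d$ be the part of $c$ covered by the cliques through $v_h$. Then $0\le d\le c$, the vector $d$ is supported on $A_h$, and $s(d)\le p$. Moreover, every stable set in $Z\cup A_h$ has $(c-d)$-weight at most $g(X)$.

Now apply (2) with $A_h+v_h$ deleted. We obtain $c=c^0+\sum_{k\ne h}c^k$ on $U\setminus A_h$, with
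$$L(t[h\to0])=s(c^0)+\sum_{k\ne h}t_k\,s(c^k).$$
For $k\in X$ we have $t_k=1$, so $c^k$ can be absorbed into $c^0$ at no cost. We may therefore assume $c^0=c$ on $Z$.

Extend $c^0$ to a vector $\tilde c$ on $U$ by setting $\tilde c=c-d$ on $A_h$. Let $\tilde g$ be the set function belonging to $\tilde c$. Then $\tilde g(X+h)\le g(X)=\tilde g(X)$. Part (b), applied to $\tilde c$, gives $\tilde g(N)\le\tilde g(N-h)$, that is, $s(\tilde c)\le s(c^0)$. Using the decomposition $c=\tilde c+d+\sum_{k\ne h}c^k$ in (2), we get $L(t)\le L(t[h\to0])+t_hp$. ∎

Now let $G=G_1*G_2$ be an $i$-join of perfect graphs, with $i\ge2$ and weights $c\ge0$. Let $g_1,L_1$ and $g_2,L_2$ be the functions of its two sides, and let $V$ be the value of IP. Put
$$f(S)=g_1(S)+g_2(N\setminus S),\qquad u(S)=V-f(S).$$
Stable sets of complementary types on the two sides have a stable union, so $u(S)\ge0$. By Lemma 1(b), $f$ is submodular.

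Fix an optimal solution $x$ of LP. Let $\alpha_h$ be the largest $x$-weight of a clique in $A_h$, and let $\beta_h=1-\alpha_h$. Every clique in $B_h$ has $x$-weight at most $\beta_h$. For $X\subseteq Y\subseteq N$, let $t$ equal 1 on $X$, equal $\alpha$ on $Y\setminus X$, and vanish outside $Y$. Define
$$\Phi(X,Y)=L_1(t)+L_2(1_N-t).$$
Then $\Phi(S,S)=f(S)$, and the value of LP is at most $\Phi(\emptyset,N)$.

For $h\in Y\setminus X$, put $a=f(X+h)-f(X)$ and $b=f(Y-h)-f(Y)$. Submodularity gives $a+b\ge0$. Apply Lemma 1(c) to $G_1$, and Lemma 1(a) to $G_2$ with the set $N\setminus X$. Adding the results gives the first inequality below, and the second is symmetric:
$$\Phi(X,Y)\le\Phi(X,Y-h)+\alpha_ha,\qquad\Phi(X,Y)\le\Phi(X+h,Y)+\beta_hb.\tag{3}$$

To obtain the exact dependence on $i$, we carry a whole family of inequalities through the induction. Set $\rho_h=\max\{2\alpha_h,\frac12\}$. Since $4\alpha_h\beta_h\le1$, we have
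$$\rho_h>0,\qquad2\alpha_h\le\rho_h,\qquad2\beta_h\rho_h\le1.\tag{4}$$

**Lemma 2:** Let $X\subseteq Y\subseteq N$ with $1,2\in Y\setminus X$, and let $R=(Y\setminus X)\setminus\{1,2\}$. Let $e_k$ be the elementary symmetric polynomials in $(\rho_h)_{h\in R}$, where $e_0=1$ and $e_k=0$ unless $0\le k\le|R|$. Then for every integer $k$,
$$2e_k\big(\Phi(X,Y)-V\big)\le e_{k+1}\,u(X)+e_{k-1}\,u(Y).$$

**Proof:** Put $E=\Phi(X,Y)-V$ and use induction on $|R|$.

Suppose $R=\emptyset$. Since $u\ge0$, we need only show $E\le0$. If $\alpha_1+\alpha_2\le1$, two uses of the first inequality in (3) give
$$\Phi(X,Y)\le(1-\alpha_1-\alpha_2)f(X)+\alpha_1f(X+1)+\alpha_2f(X+2)\le V.$$
Otherwise $\beta_1+\beta_2\le1$, and the second inequality works in the same way.

Now take $h\in R$, with $a,b$ as in (3). Let $e'_k$ be the polynomials for $R-h$, so that $e_k=e'_k+\rho_he'_{k-1}$. By (3) and induction, for all $k$,
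$$2e'_k(E-\alpha_ha)\le e'_{k+1}u(X)+e'_{k-1}\big(u(Y)-b\big),\tag{5}$$
$$2e'_{k-1}(E-\beta_hb)\le e'_k\big(u(X)-a\big)+e'_{k-2}u(Y).\tag{6}$$

If $a,b\ge0$, add $\rho_h$ times (6) to (5). This gives
$$2e_kE\le e_{k+1}u(X)+e_{k-1}u(Y)+e'_k\,a\,(2\alpha_h-\rho_h)+e'_{k-1}\,b\,(2\beta_h\rho_h-1).$$
The last two terms are nonpositive by (4).

If $a<0$, then $b>0$, and (5) gives $2e'_kE\le e'_{k+1}u(X)+e'_{k-1}u(Y)$ for all $k$. If $b<0$, then $a>0$, and (6) gives the same family of inequalities. In both cases, add $\rho_h$ times the member with index $k-1$ to the member with index $k$. ∎

For $i=2$, Lemma 2 says that LP and IP have the same value. This recovers the 2-join theorem of [5].

**Proof of Theorem 1(a):** Apply Lemma 2 with $X=\emptyset$ and $Y=N$, and write $\Phi=\Phi(\emptyset,N)$. We combine two consecutive inequalities so that $u(\emptyset)$ and $u(N)$ receive equal coefficients.

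Let $D_k=e_{k+1}-e_{k-1}$. Then $D_0>0$ and $D_{i-2}<0$. Choose $k$ with $1\le k\le i-2$ and $D_{k-1}>0\ge D_k$. Put
$$r=-D_k/D_{k-1}\ge0,\qquad\bar e_j=e_j+re_{j-1}.$$
Then $\bar e_{k+1}=\bar e_{k-1}$ and $\bar e_k>0$. Adding $r$ times inequality $k-1$ of Lemma 2 to inequality $k$ gives
$$2\bar e_k(\Phi-V)\le\bar e_{k+1}\big(u(\emptyset)+u(N)\big).$$

The $\bar e_j$ are the elementary symmetric polynomials in the $n=i-1$ numbers $r,\rho_3,\dots,\rho_i$. With $q=k(n-k)\le n^2/4$, Theorem 4 gives
$$\Big(\frac{\bar e_{k+1}}{\bar e_k}\Big)^2\le\frac q{q+n+1}\le\Big(\frac n{n+2}\Big)^2=\Big(\frac{i-1}{i+1}\Big)^2.$$

Also $f(\emptyset)+f(N)\ge g_2(N)+g_1(N)\ge\Phi$, so $0\le u(\emptyset)+u(N)\le2V-\Phi$. Hence
$$2(i+1)(\Phi-V)\le(i-1)(2V-\Phi).$$
This is $(3i+1)\Phi\le4iV$, and the value of LP is at most $\Phi$. ∎

## Colorings

Theorem 1 concerns fractional solutions and does not by itself produce a coloring. For that we remove stable sets one at a time. In this section $N=\{1,2,3\}$.

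**Definition:** Let $w,a_1,a_2,a_3$ be integers with $0\le a_h\le w$. A marked graph *fits* $(w;a_1,a_2,a_3)$ if cliques in $U$ have at most $w$ vertices and cliques in each $A_h$ have at most $a_h$ vertices. To *peel* $T\subseteq N$ is to delete a stable set of type $T$ so that the remaining graph fits $(w-1;(a_1,a_2,a_3)-1_T)$.

**Lemma 3:** Let a perfect marked graph fit $(w;a_1,a_2,a_3)$, and let $N=\{h,k,l\}$.

(a) If $a_h+a_k>w$ and $a_l<w$, then $\{h,k\}$ can be peeled.

(b) If $a_h+a_k<w$ and $a_l>0$, then $\{l\}$ can be peeled.

**Proof:** Let $T$ be the set to be peeled, and put $t_j=a_j/w$. In both cases $a_j\ge1$ for $j\in T$, and
$$\sigma=\sum_{j\in T}(1-t_j)<1.$$

List all cliques of size $w$ in $U$, and let $m_0$ be their number. For each $j\in T$, add to the list all cliques of size $a_j$ in $A_j$, and let $m_j$ be their number. Set $m_j=0$ for $j\notin T$, and put $M=m_0+m_1+m_2+m_3$.

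Let $c$ be the sum of the incidence vectors of the listed cliques. Then $g(N)\le M$ and $g(N-j)\le M-m_j$. It suffices to prove $g(T)=M$, since a stable set of weight $M$ meets every listed clique.

The constant vector $1/w$ is feasible for $L(t)$. Together with three uses of Lemma 1(a), this gives
$$M-\sum_{j\in N}(1-t_j)m_j\ \le\ L(t)\ \le\ g(N)-\sum_{j\in N}(1-t_j)\big(g(N)-g(N-j)\big).\tag{7}$$
On the right, drop the terms with $j\notin T$ and use $g(N-j)\le M-m_j$ in the others. The result is $M\le(1-\sigma)g(N)+\sigma M$. So $g(N)=M$, and therefore $g(N)-g(N-j)\ge m_j$ for every $j$.

In case (a), inequality (7) now forces $(1-t_l)(M-g(N-l))=0$. Since $t_l<1$, we get $g(T)=M$.

In case (b), Lemma 1(a) and (7) give $L(t[l\to1])\ge L(t)+(1-t_l)m_l\ge M$. Two uses of Lemma 1(c) with $X=\{l\}$ then give
$$M\le(1-t_h-t_k)\,g(\{l\})+t_h\,g(\{h,l\})+t_k\,g(\{k,l\}).$$
Since $t_h+t_k<1$ and $g\le M$, we get $g(T)=M$. ∎

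**Proof of Theorem 2:** By Proposition 1, only the upper bound remains. We show by induction on $w$ that $\omega(G)\le w$ implies $\chi(G)\le\varphi(w)$. The case $w=0$ is trivial.

Let $a_h$ be the clique number of $A_h$, and let $b_h=w-a_h$. Then $G_1$ fits $(w;a_1,a_2,a_3)$ and $G_2$ fits $(w;b_1,b_2,b_3)$.

1) Suppose some $a_h$ is $0$ or $w$. Then $A_h$ or $B_h$ is empty. So $G$ is a 2-join of perfect graphs, and $\chi(G)\le w$. From now on assume $0<a_h<w$ for all $h$.

2) Suppose $a_h+a_k\ne w$ for some pair $h\ne k$, and let $l$ be the third index. Exchanging the sides if necessary, assume $a_h+a_k>w$, so that $b_h+b_k<w$. By Lemma 3, peel $\{h,k\}$ from $G_1$ and $\{l\}$ from $G_2$. The two deleted sets together form a stable set of $G$.

What remains is again a 3-join of perfect graphs. A clique meeting both sides lies in a single $A_j\cup B_j$, and exactly one of $a_j,b_j$ has dropped by one. So the clique number is now at most $w-1$, and $\chi(G)\le\varphi(w-1)+1\le\varphi(w)$.

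3) In the remaining case $w=2a$, and both sides fit $(2a;a,a,a)$. We assign each color a set $T\subseteq N$. That color will be used on a stable set of type $T$ in $G_1$ and one of type $N\setminus T$ in $G_2$. Abbreviate $\{1,2\}$ to $12$, and similarly for other sets.

On either side, call a group of colors a *round* if it consists of

- two colors whose types are distinct two-element sets, or
- three colors whose types contain $1$, $2$ and $3$ respectively.

For $r\ge1$, one round reduces a side fitting $(2r;r,r,r)$ to a side fitting $(2r-2;r-1,r-1,r-1)$. To see this, first relax one of the bounds, and then apply Lemma 3. For the first kind of round, with types $12$ and $13$ say, the steps are
$$(2r;r+1,r,r)\xrightarrow{12}(2r-1;r,r-1,r)\xrightarrow{13}(2r-2;r-1,r-1,r-1).$$
For the second kind they are
$$(2r+1;r,r,r)\xrightarrow{1}(2r;r-1,r,r)\xrightarrow{2}(2r-1;r-1,r-1,r)\xrightarrow{3}(2r-2;r-1,r-1,r-1).$$

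It therefore suffices to supply $a$ disjoint rounds on each side. The two sides may group the colors differently. We use three palettes, listed by their types in $G_1$.

- The three colors $1,2,3$ give one round on each side.
- The five colors $1,2,3,12,13$ give two rounds on each side. In $G_1$ the rounds are $(1,2,3)$ and $(12,13)$. In $G_2$ the types are $23,13,12,3,2$, and the rounds are $(23,13)$ and $(12,2,3)$.
- Twelve colors, two of each of the types $1,2,3,12,13,23$, give five rounds on each side. They are $(1,2,3)$ twice, $(12,13)$, $(12,23)$ and $(13,23)$.

Write $a=5q+r$ with $0\le r\le4$. Use $q$ copies of the third palette. For $r=0,1,2,3,4$, the first two palettes supply the remaining rounds with $0,3,5,8,10$ colors respectively. The total is $\lceil12a/5\rceil=\varphi(w)$. ∎

## Conclusion

Freedom in matching the markers does not make the 3-join preserve perfection. For odd $i\ge3$ it does not even lower the worst imperfection ratio, which is exactly $4i/(3i+1)$. On the other hand, no single $i$-join of two perfect graphs reaches ratio $4/3$.

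Two questions are not settled here. For even $i$, the bounds in Theorem 1 differ by $4/((3i+1)(3i-2))$, and we do not know the exact value. For fixed $i\ge4$, we do not know the exact analogue of Theorem 2. Proposition 2 shows that any coloring bound improving on the factor 2 must depend on $i$.

## References

1. R. E. Bixby, A Composition for Perfect Graphs, *Annals of Discrete Mathematics* 21, 1984, 221–224.
2. N. Buchbinder, M. Feldman, J. Naor and R. Schwartz, A Tight Linear Time (1/2)-Approximation for Unconstrained Submodular Maximization, *SIAM Journal on Computing* 44, 2015, 1384–1402.
3. O. M. Carducci, Compositions for Balanced Hypergraphs, Research Report 88-39, Department of Mathematics, Carnegie Mellon University, 1989.
4. V. Chvátal, On Certain Polytopes Associated with Graphs, *Journal of Combinatorial Theory B* 18, 1975, 138–154.
5. G. Cornuéjols and W. H. Cunningham, Compositions for Perfect Graphs, *Discrete Mathematics* 55, 1985, 245–254.
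6. S. Gerke and C. McDiarmid, Graph Imperfection, *Journal of Combinatorial Theory B* 83, 2001, 58–78.
7. M. X. Goemans and D. P. Williamson, New 3/4-Approximation Algorithms for the Maximum Satisfiability Problem, *SIAM Journal on Discrete Mathematics* 7, 1994, 656–666.
8. G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, second edition, Cambridge University Press, 1952.
9. L. Lovász, Normal Hypergraphs and the Perfect Graph Conjecture, *Discrete Mathematics* 2, 1972, 253–267.
10. M. Poloczek, G. Schnitger, D. P. Williamson and A. van Zuylen, Greedy Algorithms for the Maximum Satisfiability Problem: Simple Algorithms and Inapproximability Bounds, *SIAM Journal on Computing* 46, 2017, 1029–1061.
11. N. Trotignon and K. Vušković, Combinatorial Optimization with 2-Joins, *Journal of Combinatorial Theory B* 102, 2012, 153–185.
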